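# How far can a runaway run? Sharp displacement laws for disordered Toeplitz matrices with a Fisher–Hartwig symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diagonal potential is added to a Toeplitz matrix with a Fisher–Hartwig symbol, some eigenvalues leave the symbol curve and travel into the region it encloses. Movassagh and Kadanoff found these "type II runaways" numerically. We determine how far they can travel for the symbol $(2-z-1/z)^\alpha(-z)^\beta$ with $\alpha>0>\beta$ and $\alpha+\beta\notin\mathbb Z$. The matrix size tends to infinity first, and then the bound $\sigma$ on the potential tends to zero. We work near a point of the curve that is neither its singular point nor a crossing. If the curve winds $\nu$ times around the inner side of that point, the largest possible depth has order $\sigma^{1/\nu}$. When the momentum is an irrational multiple of $2\pi$, we find the constant and construct potentials that attain it. For $\nu\ge2$ and a bounded, centered, real i.i.d. potential, the depth is asymptotic in probability to an explicit multiple of $(\sigma^2\log(1/\sigma))^{1/(2\nu-1)}$. The proofs rest on the fact that a runaway requires a half-line eigenvector with $\nu$ vanishing moments.

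## I. Runaway eigenvalues of Toeplitz-like matrices

### A. Background and earlier work

Non-symmetric Toeplitz matrices describe directed hopping along a chain. Fisher–Hartwig symbols, familiar from Ising correlations and from entanglement in spin chains, make the hopping decay algebraically. The eigenvalues then tend to gather along the image of the symbol, as studied by Widom [2] and by Dai, Geary and Kadanoff [3].

Movassagh and Kadanoff [1] added diagonal disorder in the range $0<\alpha<|\beta|<1$. They observed that a few eigenvalues move quickly into the interior of the curve, and traced this to large condition numbers. Their displacement estimate is the norm of the perturbation times a condition number that grows with the matrix size. For unrestricted perturbations no uniform estimate is possible: in a large matrix, an arbitrarily small perturbation can put an eigenvalue at any point of nonzero winding number [4]. We ask for the best estimate for *diagonal* perturbations.

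The closest earlier results concern banded matrices. Böttcher, Embree and Sokolov treated perturbations of one entry or one fixed block [5, 6], and Trefethen, Contedini and Embree treated random bidiagonal matrices [7]. Outliers caused by dense noise are described in [8, 9] and surveyed in [10]. Eigenvector decay for dense Toeplitz operators with defects is studied in [11]. Here the hopping is long-ranged and the potential may occupy the whole diagonal.

Several ideas below are borrowed. The reduction of a finitely supported perturbation to the limit of a few resolvent entries is that of [5, 6]. Compactness over all admissible potentials comes from the theory of pseudo-ergodic operators [12]. The dominance of one long hop is the "one big jump" principle for heavy tails [13]. The logarithm in the random case has the same origin as in the maximum of a random trigonometric polynomial [14], and we obtain it by the standard truncated second moment method.

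### B. The symbol and its index

Throughout,
$$a(z)=(2-z-1/z)^\alpha(-z)^\beta=\sum_k t_kz^k,\qquad \alpha>0>\beta,\quad \alpha+\beta\notin\mathbb Z .$$
Transposition reverses the sign of $\beta$. The working example of [1] is $\alpha=1/3$, $\beta=-1/2$. We write $T_n$, $T$ and $L$ for the matrix $(t_{j-k})$ on $\{0,\dots,n-1\}$, on $\mathbb N=\{0,1,\dots\}$ and on $\mathbb Z$.

Put $s=1+2\alpha$ and $\langle k\rangle=1+|k|$. The entries are
$$t_k=\frac{(-1)^k\,\Gamma(2\alpha+1)}{\Gamma(\alpha+\beta+1-k)\,\Gamma(\alpha-\beta+1+k)} .$$
For large positive $k$ the reflection formula gives $t_k=\tau(k)$, where $\tau(x)=c_0\Gamma(x-\alpha-\beta)/\Gamma(x+1+\alpha-\beta)$. Here $c_0\neq0$ because $\alpha+\beta\notin\mathbb Z$. Stirling's formula and Cauchy's estimates give
$$|t_k|\le C\langle k\rangle^{-s}\quad(k\in\mathbb Z),\qquad \tau^{(p)}(x)\sim c_0(-1)^p(s)_p\,x^{-s-p}\quad(x\to\infty), \tag{1}$$
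where $(s)_p=\Gamma(s+p)/\Gamma(s)$.

The symbol curve $\mathcal C$ is traced by
$$a(e^{i\theta})=(2\sin(\theta/2))^{2\alpha}e^{i\beta(\theta-\pi)},\qquad 0\le\theta\le2\pi .$$
The *index* of $\lambda\notin\mathcal C$ is minus the winding number of $\mathcal C$ about $\lambda$. Since $\arg a$ decreases, the index counts the crossings of $\mathcal C$ with the ray $(1,\infty)\lambda$. In particular it is nonnegative.

Call $\zeta=e^{i\theta}$ *simple* if $0<\theta<2\pi$ and $\beta(\theta-\pi)$ is not a nonzero multiple of $\pi$. This excludes only the singular point and the finitely many self-crossings. Near $a(\zeta)$ the curve is then a single analytic arc. Its *inner* side, entered by moving radially toward $0$, has index
$$\nu=1+\lfloor|\beta(\theta-\pi)|/\pi\rfloor ,$$
and its *outer* side has index $\nu-1$. All the values $\nu=1,\dots,\lceil|\beta|\rceil$ occur.

We identify a sequence $x$ with the series $\sum x_kz^k$. The projections onto nonnegative and negative powers are $P_+$ and $P_-$. We write $\|x\|=\sum|x_k|$ and $\|x\|_{(p)}=\sum\langle k\rangle^p|x_k|$. The space $W_p$ consists of the sequences on $\mathbb N$ with $\|x\|_{(p)}<\infty$.

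### C. Outline and statement of the main results

Let $\mathcal K$ be $[-1,1]$ or the closed unit disc. A potential $V=\operatorname{diag}(v_k)$ is *admissible* if every $v_k$ lies in $\sigma\mathcal K$. Put $H(w)=\max_{v\in\mathcal K}\operatorname{Re}(vw)$, which is $|\operatorname{Re}w|$ or $|w|$ respectively.

Fix a simple $\zeta$ and a small closed disc $U$ centered at $a(\zeta)$. Let $D_n(V)$ be the largest distance from $\mathcal C$ of an eigenvalue of $T_n+V$ in the inner part of $U$, or zero if there is none. *Eventually* means: for every sufficiently small $U$, all $0<\sigma<\sigma_0(U)$, and all $n>n_0(\sigma,U)$.

**Theorem 1 (confinement).**

(i) Given $d>0$, if $\sigma$ is small and then $n$ is large, all eigenvalues of $T_n+V$ lie within $d$ of $\mathcal C$ for every admissible $V$.

(ii) For each simple $\zeta$ there is a constant $C$ such that eventually, for every admissible $V$, we have $D_n(V)\le C\sigma^{1/\nu}$, and the eigenvalues in the outer part of $U$ lie within $C\sigma$ of $\mathcal C$.

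To state the sharp constants, let $q(z)=z^\nu(a(z)-a(\zeta))/(1-z/\zeta)$ and $q_\pm=\exp P_\pm\log q$ (see Section II B). Define
$$B=\frac{(\zeta-1)^{\nu-1}}{q_+(\zeta)\,q_-(1)},\qquad
\kappa=\begin{cases}1/(\zeta a'(\zeta)),&\nu=1,\\0,&\nu\ge2,\end{cases}\qquad
\bar H=\frac1{2\pi}\int_0^{2\pi}H(\kappa+Be^{it})\,dt>0 .$$

**Theorem 2 (worst case).** Let $\zeta=e^{i\theta}$ be simple with $\theta/2\pi$ irrational, and let $\eta>0$. Eventually
$$1-\eta\le\frac{\max_{V\text{ admissible}}D_n(V)}{|a'(\zeta)|\,(\bar H\sigma)^{1/\nu}}\le1+\eta .$$
The lower bound is achieved by an explicit sequence $(v_k)$ that does not depend on $n$.

**Theorem 3 (random case).** Let $\zeta$ be simple with $\nu\ge2$. Let $v_k=\sigma\xi_k$, where the $\xi_k$ are i.i.d. in $[-1,1]$ with mean zero and variance $\varsigma^2>0$. Put
$$d_*=\frac{|a'(\zeta)|}2\left[\frac{2}{2\nu-1}\binom{2\nu-2}{\nu-1}|B|^2\varsigma^2\,\sigma^2\log\frac1\sigma\right]^{1/(2\nu-1)} .$$
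For every $\eta>0$ and every sufficiently small $U$,
$$\lim_{\sigma\to0}\ \liminf_{n\to\infty}\ \mathbb P\big(|D_n(V)/d_*-1|\le\eta\big)=1 .$$

The orders of magnitude are as follows.

| Distance from the curve | $\nu=1$ | $\nu\ge2$ |
|---|---|---|
| Outer side, any potential | $O(\sigma)$ | $O(\sigma)$ |
| Inner side, worst potential | $\sigma$ | $\sigma^{1/\nu}$ |
| Inner side, random potential | not determined here | $(\sigma^2\log(1/\sigma))^{1/(2\nu-1)}$ |

**Remark 1.** Irrational angles are dense, so the exponent $1/\nu$ is sharp at every simple point. A linear displacement bound therefore holds near all simple points if and only if $|\beta|\le1$. In that range the large condition numbers of [1] can be replaced by a constant in the large-$n$ limit. Beyond it, even a typical random potential violates every linear bound.

**Remark 2.** For $\nu=1$ and complex potentials, the worst-case speed is $\frac1{2\pi}\int_0^{2\pi}|1+be^{it}|\,dt$ with $b=|Ba'(\zeta)|$. This always exceeds $1$, the maximal speed for a normal matrix. If $\alpha-\beta=1$, then $q$ is analytic in the disc, so $b=1$ and the speed is $4/\pi$.

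Section II solves the half-line problem without disorder. Section III reduces the finite matrix to the half-line. Section IV proves the three theorems.

## II. Without disorder, $\sigma=0$

### A. Balanced solutions by the Wiener–Hopf method

Let $\mathcal D=(1-z)\,d/dz$. Let $\mathcal B$ consist of the functions $r$ on the circle, smooth away from $1$, such that $\mathcal D^pr$ extends to a function with $\|\mathcal D^pr\|<\infty$ for every $p\ge0$. It contains the smooth functions. It also contains $a$, because
$$\mathcal Da=\big(-2\alpha+(\beta-\alpha)(1-z)/z\big)a .$$

By the Wiener–Lévy theorem and the chain rule, $\mathcal B$ is an algebra closed under exponentials, inverses of nonvanishing functions, and logarithms of nonvanishing functions with winding number zero. For $r\in\mathcal B$ the function $(1-z)r$ is Lipschitz, so $\mathcal D$ may be applied termwise. Since $\mathcal Dz^k=k(z^{k-1}-z^k)$, it commutes with $P_\pm$. Hence $P_\pm$ preserve $\mathcal B$. All these operations are continuous in the seminorms $\|\mathcal D^p\cdot\|$.

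Let $\lambda\notin\mathcal C$ have index $\nu\ge0$, and put $\mu=\max(\nu-1,0)$. There is a factorization $a-\lambda=z^{-\nu}b_-b_+$, where $b_+^{\pm1}\in\mathcal B$ are analytic inside the circle and $b_-^{\pm1}\in\mathcal B$ are analytic outside it, including at infinity. For $x,f\in\ell^1(\mathbb N)$, division by $b_-$ gives
$$(T-\lambda)x=f\iff b_+x=z^\nu g-\Pi\ \text{ for a polynomial }\Pi\text{ of degree}<\nu,\qquad g=P_+(f/b_-). \tag{2}$$
In particular $T-\lambda$ is onto and has a $\nu$-dimensional kernel.

Call $x$ *balanced* if $x\in W_\nu$ and $\sum_kk^px_k=0$ for $0\le p<\nu$. For $f\in W_\mu$ define
$$Gf=G(\lambda)f=(z^\nu g-\Pi)/b_+,$$
where $\Pi$ is the Taylor polynomial of $z^\nu g$ at $1$ of degree less than $\nu$.

**Lemma 1.** We have
$$\|Gf\|_{(\mu)}\le C\,\|1/b_-\|\sum_{p\le\mu}\|\mathcal D^p(1/b_+)\|\;\|f\|_{(\mu)}, \tag{3}$$
with $C$ depending only on $\nu$. If $x$ is balanced and $(T-\lambda)x=f\in W_\mu$, then $x=Gf$.

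*Proof.* Multiplication by $1/b_-$ does not increase indices, so $\|g\|_{(\mu)}\le\|1/b_-\|\,\|f\|_{(\mu)}$. The function $Y=z^\nu g-\Pi$ satisfies $\|Y\|_{(\mu)}\le C\|g\|_{(\mu)}$, and its derivatives of order less than $\nu$ vanish at $1$.

If $u\in W_p$, $p\ge1$ and $u(1)=0$, then $u/(1-z)$ has coefficients $-\sum_{j>k}u_j$. Hence $\|u/(1-z)\|_{(p-1)}\le\|u\|_{(p)}$. For any $r\in\mathcal B$ analytic in the disc, apply this repeatedly to the last factor in
$$(rY)^{(\mu)}=\sum_{p\le\mu}\binom\mu p\,\big[(1-z)^pr^{(p)}\big]\,\frac{Y^{(\mu-p)}}{(1-z)^p}.$$
Since $(1-z)^pr^{(p)}=\mathcal D(\mathcal D+1)\cdots(\mathcal D+p-1)r$, we obtain
$$\|rY\|_{(\mu)}\le C\sum_{p\le\mu}\|\mathcal D^pr\|\;\|Y\|_{(\mu)} . \tag{4}$$
Taking $r=1/b_+$ proves (3).

A balanced $x$ is $O(|1-z|^\nu)$ at $1$. This forces the polynomial in (2) to be the Taylor polynomial. ∎

### B. Approaching the curve

Let $\zeta$ be simple, with inner index $\nu$. The symbol is analytic near $\zeta$, and $\operatorname{Re}(\zeta a'(\zeta)/a(\zeta))=\beta<0$. We can therefore parametrize the nearby points by
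$$\lambda=a(z_0),\qquad z_0=\omega e^h,\quad|\omega|=1 .$$
The inner side is $h>0$, and $\operatorname{dist}(\lambda,\mathcal C)=(|a'(\zeta)|+o(1))|h|$ as $z_0\to\zeta$.

Define $q$, now depending on $z_0$, by
$$a-\lambda=z^{-\nu}(1-z/z_0)\,q .$$
Near $\zeta$ this function is jointly analytic in $z$ and $z_0$. Elsewhere it is $a-\lambda$ times a smooth function. A partition of unity shows that it depends analytically on $z_0$ as an element of $\mathcal B$. It has no zeros on the circle and has winding number zero. Thus $q=q_-q_+$, and the factors $q_\pm^{\pm1}$ depend analytically on $z_0$ in $\mathcal B$.

For $h>0$ take $b_-=q_-$ and $b_+=(1-z/z_0)q_+$. Then (4) with $r=1/q_+$ gives
$$\|(1-z/z_0)Gf\|_{(\mu)}\le C\|f\|_{(\mu)} . \tag{5}$$
For $h<0$ take $b_-=(1/z-1/z_0)q_-$ and $b_+=q_+$, and use (3). Summing geometric series, we find
$$\Big\|\frac1{a-\lambda}\Big\|\le\frac C{|h|},\qquad
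\|G\|\le\begin{cases}Ch^{-\nu},&h>0,\\ C/|h|,&h<0.\end{cases} \tag{6}$$
The norm of $G$ is always taken on the space $W_\mu$ belonging to the index of $\lambda$.

## III. With disorder, $\sigma\ge0$: a criterion for runaways

In this section $\sigma$ is fixed and need not be small. Potentials are extended by zero where necessary. Call $\lambda\notin\mathcal C$ *regular* if
$$\|u\|\le C\|(L+V-\lambda)u\|\quad\text{for all }u\in\ell^1(\mathbb Z)\text{ and all admissible }V. \tag{7}$$
The same bound then holds uniformly near $\lambda$. By a Neumann series, $\lambda$ is regular whenever $\sigma\|1/(a-\lambda)\|<1$. We write $\nu$ for the index of $\lambda$.

### A. Tails and moments of solutions

For $x\in\ell^1(\mathbb N)$ and an integer $J\ge1$, set
$$m(J)=\sum_{k\ge J}|x_k|,\qquad S(J)=\sum_{p<\nu}\Big|\sum_{k<J}(k/J)^px_k\Big|,\qquad R(J)=\sum_k\min\Big(1,\frac{k+1}J\Big)^{\nu}|x_k|,$$
and $N=S+R$. Then $m\le R$ and $N\le(\nu+1)\|x\|$. Also $N(J)$ and $N(J')$ are comparable whenever $J$ and $J'$ are. Taylor's theorem gives
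$$\Big|\sum_{k<J}f(k)x_k\Big|\le N(J)\,\max_{p\le\nu}\ \sup_{[0,J]}J^p|f^{(p)}| . \tag{8}$$

**Lemma 2.** Let $n\le\infty$, let $A=L+V-\lambda$, and let $P$ be restriction to $j<n$. Suppose $\|u\|\le C_0\|PAu\|$ for all $u\in\ell^1$ supported in $j<n$. If $x\in\ell^1$ is supported in $[0,n)$ and $(Ax)_j=0$ for $k_0\le j<n$, then
$$m(J)\le CJ^{1-s}N(J)\qquad(J\ge J_1). \tag{9}$$
The constants $C$ and $J_1$ depend only on $a,\nu,C_0,k_0$.

*Proof.* Let $\chi$ be $0$ for $j\le2J$, $1$ for $j\ge4J$, and linear between. Fix $0<\gamma<\min(1,s-1)$. By (1), the commutator $[L,\chi]$ has norm at most $CJ^{-\gamma}$ on $\ell^1$. For $2J\ge k_0$ we have $PA\chi x=P[L,\chi]x$.

Split $x$ at $J$. The part on $k\ge J$ contributes at most $CJ^{-\gamma}m(J)$ to $\|[L,\chi]x\|$. The other part contributes at most $\sum_{j\ge2J}|\sum_{k<J}t_{j-k}x_k|$, which is $O(J^{1-s}N(J))$ by (1) and (8). Therefore
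$$m(4J)\le CJ^{-\gamma}m(J)+CJ^{1-s}N(J).$$
Iterate this $l$ times, where $l\gamma\ge s-1$, and use $m\le N$ and the comparability of $N$. ∎

Unit vectors that obey (9) with common constants have uniformly small tails. They therefore form a relatively compact subset of $\ell^1$.

**Lemma 3.** Let $\nu\ge1$. Suppose vectors $x^{(n)}$ obey (9) with common constants and converge in $\ell^1$ to a vector $x$ that is not balanced. If $J_n\to\infty$, then $R(J_n)=o(S(J_n))$ for the vectors $x^{(n)}$.

*Proof.* Every vector satisfies
$$R(2J)\le2^{-\nu}R(J)+m(J),\qquad S(2J)\ge2^{1-\nu}S(J)-\nu\,m(J). \tag{10}$$

The limit $x$ obeys (9). Suppose it had $S(J)\le R(J)$ for all large $J$. Then $R(2J)\le2^{-\nu}(1+CJ^{1-s})R(J)$, so $R(J)$ and $S(J)$ are $O(J^{-\nu})$ along a dyadic sequence. The bound on $R$ gives $x\in W_\nu$. The bound on $S$ makes the moments of order less than $\nu$ vanish. Thus $x$ would be balanced.

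Hence there are arbitrarily large $J_0$ with $R(J_0)<S(J_0)$ for $x$, and so also for $x^{(n)}$ with $n$ large. Write $r=R/S$. If $r(J)\le1$ and $J$ is large, (9) and (10) give
$$r(2J)\le\tfrac12r(J)+CJ^{1-s}.$$
For a sufficiently large $J_0$, it follows that $r(2^lJ_0)\to0$ as $l\to\infty$, uniformly in large $n$. Intermediate scales $J\le J'\le2J$ are covered by $R(J')\le R(J)$ and $S(J')\ge2^{1-\nu}S(J)-\nu R(J)$. ∎

### B. The far end forces the moments to vanish

Let $V_n$ be admissible $n\times n$ potentials, and let $V_n^R$ be $V_n$ in reverse order. Suppose that, along a sequence of $n$, we have $V_n\to V^L$ and $V_n^R\to V^R$ entrywise, and that $\lambda_n$ converges to a regular point $\lambda$.

**Lemma 4.** Suppose $T+V^R-\lambda$ has no nonzero balanced null vector. Let unit vectors $x^{(n)}\in\mathbb C^n$ satisfy the rows $j\ge k_0$ of $(T_n+V_n-\lambda_n)x=0$. Then they are relatively compact in $\ell^1$, and all their limit points are balanced.

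*Proof.* **Step 1: half-line kernels.** Let $M$ be $T$ or $T^\top$. Apply (7), or its reflection, to $\chi u$, with $\chi$ as in Lemma 2. This gives
$$\sum_{j\ge4J}|u_j|\le C\|(M+V-\lambda)u\|+CJ^{-\gamma}\|u\|, \tag{11}$$
uniformly in admissible $V$ and locally uniformly in $\lambda$. So $T+V-\lambda$ has closed range and finite-dimensional kernel. The index of a semi-Fredholm operator is constant along continuous paths [15, Ch. IV]. Using the path $tV$, $0\le t\le1$, we see that $T+V-\lambda$ has Fredholm index $\nu$.

Put $J=\lfloor n/4\rfloor$, and suppose $\nu\ge1$. Take any unit null vectors $y^{(n)}$ of $T+V_n^R-\lambda_n$, or of $T+V^R-\lambda$. They obey (9), by Lemma 2 with $n=\infty$. Their limit points are unit null vectors of $T+V^R-\lambda$, so they are not balanced. By Lemma 3,
$$R_y(J)=o(S_y(J))\quad\text{uniformly over these kernels.} \tag{12}$$
Since $R_y>0$ for $y\ne0$, the moment map
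$$y\mapsto\big(M_p(y)\big)_{p<\nu},\qquad M_p(y)=\sum_{k<J}(k/n)^py_k ,$$
is injective on each kernel for large $n$. The kernels have dimension at least $\nu$, so this map is a bijection onto $\mathbb C^\nu$.

In particular $T+V^R-\lambda$ has a kernel of dimension exactly $\nu$, and is therefore onto. For $\nu=0$ the same conclusion follows directly from the hypothesis.

**Step 2: compactness.** By Step 1, $T^\top+V^R-\lambda$ is injective on $\ell^1$. Hence the operators $T^\top+V_n^R-\lambda_n$ are uniformly bounded below for large $n$. Indeed, approximate unit null vectors would be relatively compact by (11), and a limit point would be a null vector.

After the reflection $j\mapsto n-1-j$, this lower bound is the hypothesis of Lemma 2. So the $x^{(n)}$ obey (9) and are relatively compact. For $\nu=0$ the proof is complete.

**Step 3: the flux between the ends.** Let $\nu\ge1$, and suppose a subsequence converges to a vector that is not balanced. Write $x=x^{(n)}$. By Lemma 3, $R_x(J)=o(S_x(J))$. By Step 1 we may choose a null vector $y$ of $T+V_n^R-\lambda_n$ with
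$$M_p(y)=\overline{M_p(x)}\qquad(p<\nu).$$
Write $|M|$ for the Euclidean norm of this moment vector. It is nonzero, and by (12) both $N_x(J)$ and $N_y(J)$ are comparable to it.

The vector $\tilde y_j=y_{n-1-j}$ annihilates the columns $k<n$ of $L+V_n-\lambda_n$. Now let $\chi$ be $0$ for $j\le n/3$, $1$ for $j\ge2n/3$, and linear between. Pair the equation for $x$ with $\chi\tilde y$, pair the equation for $\tilde y$ with $\chi x$, and subtract. The potential cancels, leaving
$$\sum_{j,k}\tilde y_j\,t_{j-k}\,(\chi_j-\chi_k)\,x_k=0. \tag{13}$$

Put $l=n-1-j$ and divide the sum into four parts.

- If $k<J\le l$, only $j>n/3$ contributes. By (8) the part is $O(n^{-s}N_xm_y)$.
- If $l<J\le k$, the part is $O(n^{-s}m_xN_y)$ in the same way.
- If $k,l\ge J$, use $|t_{j-k}(\chi_j-\chi_k)|\le C/n$. The part is $O(m_xm_y/n)$.

By (9), each of these three parts is $O(n^{1-2s}|M|^2)=o(n^{-s}|M|^2)$.

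The remaining part is $\sum_{k,l<J}y_l\,\tau(n-1-k-l)\,x_k$. Expand in $k$ and in $l$ to order $\nu-1$. By (8), the remainders total $O(n^{-s}(R_xN_y+N_xR_y))=o(n^{-s}|M|^2)$. By (1), equation (13) becomes
$$\sum_{p,r<\nu}\frac{(s)_{p+r}}{p!\,r!}M_p(x)\overline{M_r(x)}=o(|M|^2).$$
The left side equals
$$\frac1{\Gamma(s)}\int_0^\infty\Big|\sum_{p<\nu}M_p(x)\frac{u^p}{p!}\Big|^2u^{s-1}e^{-u}\,du\ \ge\ c|M|^2 ,$$
a contradiction. ∎

**Proposition 1.**

(a) In the setting above, suppose $\lambda_n$ is an eigenvalue of $T_n+V_n$. Then, for $V=V^L$ or $V=V^R$, the operator $T+V-\lambda$ has a nonzero balanced null vector. In particular $I+G(\lambda)V$ is not injective on $W_\mu$.

(b) If $V$ is supported on the first $K$ sites, then
$$\frac{\det(T_n+V-\lambda)}{\det(T_n-\lambda)}\longrightarrow\det(I+G(\lambda)V)$$
locally uniformly off $\mathcal C$, and uniformly over bounded sets of such $V$.

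(c) Every point of $\mathcal C$ is a limit of eigenvalues of $T_n$.

*Proof.* (a) If $V^R$ has no such vector, apply Lemma 4 to the eigenvectors. A limit point is a balanced null vector for $V^L$. The last assertion follows from Lemma 1.

(b) Take $\sigma=0$. Every $\lambda\notin\mathcal C$ is then regular, and by Lemma 1 there is no nonzero balanced null vector. If $\lambda_n\to\lambda$, part (a) shows that $T_n-\lambda_n$ is invertible for large $n$.

Normalize $(T_n-\lambda_n)^{-1}e_k$ and apply Lemma 4. A limit point $x$ is balanced and solves $(T-\lambda)x=ce_k$, where $c$ is the limit of the normalizing factors. So $x=cGe_k$ and $c\ne0$. Hence $(T_n-\lambda_n)^{-1}e_k\to G(\lambda)e_k$. The ratio of determinants is a $K\times K$ determinant in these entries, which proves (b).

(c) The $(0,0)$ entry of this convergence reads
$$\frac{\det(T_{n-1}-\lambda)}{\det(T_n-\lambda)}\to\frac{(-1)^\nu}{b_-(\infty)b_+(0)} .$$
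Thus $n^{-1}\log|\det(T_n-\lambda)|\to\frac1{2\pi}\int_0^{2\pi}\log|a(e^{i\theta})-\lambda|\,d\theta$ for almost every $\lambda$. For probability measures on a fixed compact set, almost everywhere convergence of logarithmic potentials implies weak convergence [10, Lemma 2.2]. The limit measure has support $\mathcal C$. ∎

Comment: Part (c) is a canonical distribution statement of the kind proved in [2]. We include it to cover our whole parameter range.

## IV. Weak disorder: the depth of the runaways

### A. Confinement, and the resonant potential

*Proof of Theorem 1.* Consider a compact set on which $\sigma\|1/(a-\lambda)\|<1$ and $\sigma\|G(\lambda)\|<1$. Any sequence of admissible potentials has a subsequence that converges entrywise from both ends. By Proposition 1(a), for large $n$ the set contains no eigenvalue of any admissible $T_n+V$. The spectra are uniformly bounded, so (i) follows from (3), and (ii) follows from (6). ∎

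For Theorem 2 we use a weighted form of Weyl's equidistribution theorem. Suppose $\theta/2\pi$ is irrational. Consider a family of summable weights $p_k\ge0$ and unimodular numbers $\omega_k$ such that
$$\sum|p_{k+1}-p_k|=o\Big(\sum p_k\Big),\qquad \sup_k|\omega_{k+1}/\omega_k-\zeta^{-1}|\to0 .$$
Then, for every Riemann integrable $F$,
$$\frac{\sum p_kF(\omega_k)}{\sum p_k}\to\frac1{2\pi}\int_0^{2\pi}F(e^{it})\,dt . \tag{14}$$
Indeed, shifting the index gives $(\zeta^{-j}-1)\sum p_k\omega_k^j=o(\sum p_k)$ for each $j\ne0$. The general case follows by approximation.

Choose $\rho(u)\in\mathcal K$ so that $\operatorname{Re}[\rho(u)(\kappa+Bu)]=H(\kappa+Bu)$ for $|u|=1$. For real potentials $\rho(u)=\operatorname{sign}\operatorname{Re}(\kappa+Bu)$. For complex ones it is the conjugate phase of $\kappa+Bu$. The *resonant potential* is
$$v_k=\sigma\rho(\zeta^{-k})\quad(k<K),\qquad v_k=0\quad(k\ge K),\qquad K=\lceil\sigma^{-2}\rceil . \tag{15}$$

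A *secular function* for $V$ is a continuous function $\Phi(z_0)$ that vanishes exactly when $I+G(a(z_0))V$ is not injective. We use it in two ways.

**Upper bounds.** If the upper bound in Theorem 2 fails, there are $\sigma\to0$ and $z_0\to\zeta$ such that each $a(z_0)$ is a limit of eigenvalues as $n\to\infty$, and
$$h^\nu\ge(1+\eta')\bar H\sigma \tag{16}$$
for a fixed $\eta'>0$. If these points are regular, Proposition 1(a) supplies admissible potentials with $\Phi(z_0)=0$.

**Lower bounds.** Suppose $V$ is finitely supported, and $\Phi$ is defined on a closed disc and has nonzero winding number around its boundary. Then the analytic function $\det(I+GV)$ vanishes inside the disc but not on its boundary. By Proposition 1(b) and Rouché's theorem, $T_n+V$ has an eigenvalue in the image of the disc for all large $n$.

### B. Index $\nu\ge2$

Here $\mu=\nu-1\ge1$. Write $1/q_-=\sum_{j\ge0}\phi_jz^{-j}$. The factor $q_+$ continues analytically across the circle near $\zeta$, as $q/q_-$. So
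$$B_k=\frac{(z_0-1)^\mu}{q_+(z_0)}\sum_{j\le k}\phi_j\frac{(k-j)^\mu}{\mu!}$$
is analytic in $z_0$. By dominated convergence,
$$|B_k|\le C\langle k\rangle^\mu,\qquad B_k=(B+o(1))\,k^\mu/\mu!\quad\text{as }k\to\infty,\ z_0\to\zeta . \tag{17}$$

**Lemma 5.** If $z_0$ is near $\zeta$, $h>0$, and $\sigma h^{-\mu}$ is small, then $\lambda$ is regular. Every admissible $V$ has a secular function satisfying, uniformly in $V$,
$$\Phi=1-X+O(\sigma h^{1-\nu}+\sigma^2h^{1-2\nu}),\qquad X(z_0)=\sum_{k\ge0}B_kv_kz_0^{-k}. \tag{18}$$

*Proof.* Regularity follows from (6). Put $y=(1-z/z_0)Gf$, $\ell(f)=y(\omega)$ and $\psi_j=z_0^{-j}$. By (5), the functional $\ell$ is uniformly bounded on $W_\mu$. Also $\|\psi\|_{(\mu)}\le Ch^{-\nu}$. Set $G'f=Gf-\ell(f)\psi$. Then
$$(G'f)_j=\sum_ky_k\,\omega^{k-j}\big(\mathbf 1_{k\le j}\,e^{h(k-j)}-e^{-hj}\big).$$
The weighted sum over $j$ of the modulus of the last factor is at most
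$$\sum_{j<k}\langle j\rangle^\mu e^{-hj}+\min(1,hk)\sum_{j\ge0}\langle k+j\rangle^\mu e^{-hj}\le Ch^{-\mu}\langle k\rangle^\mu .$$
Hence $\|G'\|\le Ch^{-\mu}$, and $I+G'V$ is invertible. Since $G-G'$ has rank one, a secular function is
$$\Phi=1+\ell\big(V(I+G'V)^{-1}\psi\big)=1+\sum_k\ell(e_k)v_kz_0^{-k}+O(\sigma^2h^{1-2\nu}).$$

By the definition of $G$,
$$\ell(e_k)=\frac1{q_+(\omega)}\sum_{j\le k}\phi_j\Big(\omega^{k-j+\nu}-\sum_{p\le\mu}\binom{k-j+\nu}p(\omega-1)^p\Big)=-B_k+O\big(\langle k\rangle^{\mu-1}+h\langle k\rangle^\mu\big).$$
Summing the error against $\sigma e^{-hk}$ gives $O(\sigma h^{-\mu})$. ∎

*Proof of Theorem 2 for $\nu\ge2$.* Under (16), Lemma 5 applies and its error tends to zero. If $\Phi=0$, then (17) and (14) give
$$1=\operatorname{Re}X+o(1)\le\sigma\sum_k\frac{k^\mu}{\mu!}e^{-hk}H(B\omega^{-k})+o(1)=\bar H\sigma h^{-\nu}+o(1).$$
This contradicts (16).

For the lower bound use (15), and put $z_0=\zeta\exp(\sigma^{1/\nu}w)$. For both choices of $\mathcal K$, the mean of $\rho(u)Bu$ over the circle equals $\bar H$. By equidistribution and (18),
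$$\Phi\to1-\bar H\int_0^\infty\frac{t^\mu}{\mu!}e^{-wt}\,dt=1-\frac{\bar H}{w^\nu}$$
locally uniformly in $\operatorname{Re}w>0$. The limit has a simple zero at $w=\bar H^{1/\nu}$. An arbitrarily small disc about this zero yields the required eigenvalue. ∎

Comment: The calculation explains the exponent. At depth $h$ the boundary mode extends over $1/h$ sites. A resonant potential changes its moment of order $\nu-1$ by about $\sigma h^{-\nu}$, and a runaway appears when this cancels the unperturbed moment.

### C. Index $\nu=1$

Now $h$ and $\sigma$ can be comparable, so the potential also changes the envelope of the mode. Define
$$\psi_k=\prod_{0\le j<k}\Big(\frac1{z_0}-\frac{v_j}{q(z_0)}\Big).$$
Since $q(z_0)=-z_0^2a'(z_0)$, for $\sigma=O(h)$ and $z_0\to\zeta$ we have
$$|\psi_{k+1}/\psi_k|=\exp\big(-h+\operatorname{Re}(\kappa v_k)+o(h)\big). \tag{19}$$

**Lemma 6.** Fix $\delta>0$ and suppose $h\ge(H(\kappa)+\delta)\sigma$. For $z_0$ close to $\zeta$, the point $\lambda$ is regular. Every admissible $V$ has a secular function satisfying
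$$\Phi=1-B\sum_{k\ge0}v_k\psi_k+o(1) \tag{20}$$
as $z_0\to\zeta$, uniformly in $V$ and $\sigma$.

*Proof.* Let $V$ be admissible on $\mathbb Z$. Compare $A=L+V-\lambda$ with the bidiagonal operator $A_0=q(z_0)(1/z-1/z_0)+V$. The equation $A_0u=f$ is a first-order recursion. By (19), its multipliers have modulus at most $e^{-ch}$. So $A_0^{-1}$ exists, has bounded entries, and has norm $O(1/h)$ on $\ell^1$.

Write $1/(a-\lambda)=g_0+r$, where
$$g_0=\frac1{q(z_0)(1/z-1/z_0)},\qquad r=\frac{1/q-1/q(z_0)}{1/z-1/z_0}.$$
The partition of unity used in Section II B gives $\|r\|\le C$. The operator $(I+g_0V)^{-1}=I-A_0^{-1}V$ is uniformly bounded, and $rV=O(\sigma)$. Therefore
$$A^{-1}=(I+g_0V+rV)^{-1}(g_0+r)=A_0^{-1}+O(1) \tag{21}$$
in the operator norm on $\ell^1$. In particular $\lambda$ is regular.

Now let $V$ be supported on $\mathbb N$, and let $x$ be a null vector of $T+V-\lambda$. Put $f=-Vx$. In (2) the polynomial is the constant $\Pi=-q_+(0)x_0$. Multiplying (2) by $q_-/z$ gives
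$$Ax=F,\qquad F=-q_-\big(\Pi/z+P_-(f/q_-)\big),$$
and $F$ is supported on the negative integers.

By (21), $\sup|f_k|\le C\sigma\|F\|$ and $\|f\|\le C\|F\|$. For every $J$ it follows that
$$\|P_-(f/q_-)\|\le\sum_k|f_k|\sum_{j>k}|\phi_j|\le C\Big(J\sigma+\sum_{j>J}|\phi_j|\Big)\|F\| .$$
So this term is $o(\|F\|)$, and $F=-\Pi\,(q_-/z+o(1))$ in $\ell^1$.

In particular $x_0=0$ implies $x=0$. The map $x\mapsto((T+V-\lambda)x,x_0)$ is thus injective. It has Fredholm index zero, by the first paragraph of the proof of Lemma 4, so it is invertible. Hence there is a unique null vector with $\Pi=1$, and it is continuous in $z_0$. It satisfies $x=-GVx$ exactly when $g(1)=1$. So $\Phi=1-g(1)$ is a secular function.

For $j\ge0$, the recursion gives
$$(A_0^{-1}F)_j=\frac{z_0F(z_0)}{q(z_0)}\,\psi_j=-\Big(\frac1{q_+(\zeta)}+o(1)\Big)\psi_j .$$
By (21), $f(1)=q_+(\zeta)^{-1}\sum v_k\psi_k+o(1)$. Finally $g(1)=f(1)/q_-(1)+o(1)$, which proves (20). ∎

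*Proof of Theorem 2 for $\nu=1$.* Convexity gives $\bar H\ge H(\kappa)$, so Lemma 6 applies under (16). Suppose $\Phi=0$, and write $\psi_k=p_k\omega_k$ with $p_k=|\psi_k|$. By (19), $\sum p_k$ is comparable to $1/h$. Telescoping $1=\sum(p_k-p_{k+1})$, and taking the real part of (20), we get
$$1=\sum p_k\big(h-\operatorname{Re}(\kappa v_k)\big)+o(1),\qquad 1=\sum p_k\operatorname{Re}(Bv_k\omega_k)+o(1).$$
Subtracting and using (14),
$$h\sum p_k\le\sigma\sum p_kH(\kappa+B\omega_k)+o(1)=\bar H\sigma\sum p_k+o(1).$$
This contradicts (16).

For the lower bound, first suppose $\bar H>H(\kappa)$. Use (15) and put $z_0=\zeta e^{\sigma w}$. Let $\rho_0$ and $\rho_1$ be the means of $\rho(u)$ and $\rho(u)u$ over the circle. For bounded $\sigma k$, equidistribution gives
$$\psi_k=\zeta^{-k}\exp\big(-\sigma k(w-\kappa\rho_0)+o(1)\big),$$
and (19) controls the tail in $k$. Hence
$$\Phi\to1-\frac{B\rho_1}{w-\kappa\rho_0}$$
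locally uniformly in $\operatorname{Re}w>H(\kappa)$.

Put $w_*=\kappa\rho_0+B\rho_1$. The choice of $\rho$ gives $\operatorname{Re}w_*=\bar H>H(\kappa)\ge\operatorname{Re}(\kappa\rho_0)$. Thus $B\rho_1\ne0$, and $w_*$ is a simple zero in the region of convergence. It yields the required eigenvalue.

If $\bar H=H(\kappa)$, take instead the constant potential $\sigma v$, where $v\in\mathcal K$ and $\operatorname{Re}(\kappa v)=H(\kappa)$. By Proposition 1(c), $a(\zeta)+\sigma v$ is a limit of eigenvalues. This point has $h=(\bar H+o(1))\sigma$. ∎

### D. Random potentials

*Proof of Theorem 3.* Put $h_*=d_*/|a'(\zeta)|$ and $\Lambda=\frac2{2\nu-1}\log\frac1\sigma$. Then
$$\sigma^2\varsigma^2|B|^2\binom{2\mu}\mu(2h_*)^{1-2\nu}=\frac1\Lambda,\qquad h_*=e^{-(1+o(1))\Lambda}. \tag{22}$$
For $h\ge h_*/4$, Lemma 5 applies and its error tends to zero with $\sigma$. So does the part of $X$ with $k\ge K=\lceil\sigma^{-2}\rceil$.

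From now on $X$ denotes the sum over $k<K$. Let $X^R$ be the same sum formed from the reversed potential. Both are analytic in $z_0$, and they are independent for $n\ge2K$. Note that $\nu\ge2$ forces $\zeta^2\ne1$. Fix a small $\eta>0$.

**Upper bound.** By (17), (22) and $\zeta^2\ne1$, uniformly in $\vartheta$,
$$\operatorname{Var}\operatorname{Re}(e^{i\vartheta}X)\le\frac{1+o(1)}{2\Lambda}\Big(\frac{h_*}h\Big)^{2\nu-1}\qquad(z_0\to\zeta).$$
For $h\ge h_*$ each term of $X$ is $O(\sigma h_*^{-\mu})=o(1/\Lambda)$. Also $\log\mathbb Ee^{u\xi_k}\sim\varsigma^2u^2/2$ as $u\to0$. Approximate $|X|$ by the maximum of $\operatorname{Re}(e^{i\vartheta}X)$ over finitely many $\vartheta$. For any $\epsilon>0$, once $U$ and $\sigma$ are small, we obtain
$$\mathbb Ee^{t|X|}\le C\exp\Big[(1+\epsilon)\frac{t^2}{4\Lambda}\Big(\frac{h_*}h\Big)^{2\nu-1}\Big]\qquad(0\le t\le8\Lambda,\ h\ge h_*).$$

The function $e^{t|X|}$ is subharmonic, so it is bounded by its averages over discs of radius $\eta h_*/4$. The strip $(1+\eta)h_*\le h\le5h_*$, enlarged by these discs, has area $O(h_*)$. Taking $t=2\Lambda$ and $\epsilon$ small gives, on this strip,
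$$\mathbb E\sup e^{2\Lambda|X|}\le Ch_*^{-1}e^{(1-\eta_1)\Lambda}$$
for some $\eta_1\in(0,1)$. On the region $h\ge5h_*$, taking $t=8\Lambda$ gives $\mathbb E\sup e^{8\Lambda|X|}\le Ch_*^{-2}e^\Lambda$.

By Markov's inequality and (22), with probability tending to one both $|X|$ and $|X^R|$ are at most $1-\eta_1/4$ throughout $h\ge(1+\eta)h_*$. This is a closed condition on the first and last $K$ entries. It keeps $\Phi$ away from zero for both limit potentials $V^L$ and $V^R$. By Proposition 1(a), for $n>n_0(\sigma,U)$ no potential satisfying it has an eigenvalue in that part of $U$.

**Lower bound.** Now fix $h=(1-\eta)h_*$, and put $\Lambda'=(1-\eta)^{2\nu-1}\Lambda$ and $p_k=k^\mu e^{-hk}/\mu!$. Consider the frequencies
$$\zeta_l=\zeta e^{ilh\Lambda^2},\qquad1\le l\le m=\lfloor1/(h\Lambda^3)\rfloor .$$
They tend to $\zeta$ uniformly, and $m=e^{(1+o(1))\Lambda}$. Define
$$c_{lk}=2\Lambda'\sigma p_k\operatorname{Re}(B\zeta_l^{-k}),\qquad Z_l=\prod_{k<K}(1+c_{lk}\xi_k).$$
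Since $\max|c_{lk}|=O(\sqrt{\Lambda h})\to0$, each $Z_l$ is the density of a probability measure $\mathbb Q_l$. Under $\mathbb Q_l$ the $\xi_k$ remain independent, and for $k<K$ they have means $\varsigma^2c_{lk}$. Summation by parts and (22) give
$$\varsigma^2\sum_kc_{lk}^2=(2+o(1))\Lambda',\qquad\Big|\sum_kc_{lk}c_{l'k}\Big|\le\frac{C\Lambda h}{|\zeta_l-\zeta_{l'}|}\le\frac C\Lambda\quad(l\ne l'). \tag{23}$$

At $z_0=\zeta_le^{hw}$, (17) and (22) show that the $\mathbb Q_l$-mean of $X$ tends to
$$X_0(w)=\Big(\frac2{1+w}\Big)^{2\nu-1}.$$
The variances of $X$ and $X^R$ are $O(1/\Lambda)$. Both statements are uniform in $l$ and in $|w-1|\le1/2$.

Choose $0<r<\eta$ so that $w=1$ is the only zero of $1-X_0$ in $|w-1|\le r$. Choose $\delta>0$ with $3\delta<\min(1,\min_{|w-1|=r}|1-X_0|)$. Let $E_l$ be the event that $|X-X_0|\le\delta$ and $|X^R|\le\delta$ throughout this disc. The variance bound and the mean value inequality give $\mathbb Q_l(E_l)\to1$, uniformly in $l$.

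By (23), $\log Z_l$ has mean $(1+o(1))\Lambda'$ and variance $O(\Lambda)$ under $\mathbb Q_l$. So the truncated density
$$Z_l'=Z_l\,\mathbf 1_{E_l}\,\mathbf 1\{Z_l\le e^{(\Lambda+\Lambda')/2}\}$$
satisfies $\mathbb EZ_l'\to1$ and $\mathbb E(Z_l')^2=o(m)$. For $l\ne l'$,
$$\mathbb EZ_l'Z_{l'}'\le\prod_k(1+\varsigma^2c_{lk}c_{l'k})\le\exp\Big(\varsigma^2\sum_kc_{lk}c_{l'k}\Big)=1+o(1).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb P\Big(\bigcup_lE_l\Big)\ge\frac{(\mathbb E\sum Z_l')^2}{\mathbb E(\sum Z_l')^2}\to1 .$$

It remains to show that $E_l$ produces an eigenvalue. On $E_l$, the secular functions at both ends are nonzero on the circle $|w-1|=r$, whatever the middle entries are. By Proposition 1(a), for $n>n_0(\sigma)$ no potential satisfying $E_l$ has an eigenvalue on the image of that circle.

Multiply all entries with $k\ge K$ by $t\in[0,1]$. This preserves $E_l$, so the number of enclosed eigenvalues does not depend on $t$. At $t=0$ the potential is finitely supported, and $\Phi$ winds once around the circle. Proposition 1(b) then gives an enclosed eigenvalue for large $n$, uniformly over the compact set of first $K$ entries allowed by $E_l$.

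This eigenvalue lies in the inner part of $U$, at distance at least $((1-\eta)^2-o(1))d_*$ from $\mathcal C$. Since $\eta$ was arbitrary, the two bounds prove the theorem. ∎

## V. Summary and open problems

For the symbols considered here, a regular point can be a limit of eigenvalues only if one end of the chain carries a mode whose first $\nu$ moments vanish. Near a simple point of the curve, with $n\to\infty$ before $\sigma\to0$, this criterion fixes the reach of the type II runaways. The worst-case depth has order $\sigma^{1/\nu}$, with an exact constant at irrational angles. For bounded, centered, real i.i.d. disorder and $\nu\ge2$, the depth is an explicit multiple of $(\sigma^2\log(1/\sigma))^{1/(2\nu-1)}$.

The following questions remain.

1. At the singular point and at self-crossings, Theorem 1(i) gives confinement without a rate. What are the exponents there?
2. At rational angles the averaging in (14) fails. What is the sharp worst-case constant?
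3. Section III uses compactness and gives no bound on $n_0$. How small can $\sigma$ be in terms of $n$?
4. The experiments of [1] use Gaussian entries, which are unbounded and so fall outside our hypotheses. Does Theorem 3 persist for them in a joint limit?
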